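# Multicommodity Flows over Time without Intermediate Storage via Linear Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When flow may not wait at intermediate nodes, an optimal multicommodity flow over time may have to run through cycles, possibly exponentially often. Groß and Skutella (ESA 2012) nevertheless gave a fully polynomial time approximation scheme (FPTAS) that sends a $1/(1+\varepsilon)$ fraction of the maximum flow value for time horizon $T$ within time $(1+\varepsilon)T$. Their proof needs a linear program with exponentially many variables and a second approximation scheme for its dual separation problem. We give a short, self-contained proof of the same theorem. The algorithm solves one explicit linear program of polynomial size, in which flow conservation may be slightly violated, and corrects the violations along shortest paths. The resulting flow rates are piecewise linear with polynomially many breakpoints on every arc. The argument extends to minimum cost flows with non-negative costs and terminals that only emit or only absorb flow, where a $1/(1+\varepsilon)$ fraction of all supplies and demands is met.

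## 1 Introduction

In a flow over time, each arc has a transit time, and the rate at which flow enters an arc may change from moment to moment. This makes the model suitable for traffic and communication networks; see [12] for an introduction. In such networks there is often no room for flow to wait at a node. Flow that has to give way to another commodity must then keep moving, and it may spend most of its journey on short cycles. These routes are the main obstacle to approximation.

*Results from the literature.* Ford and Fulkerson [4] introduced flows over time together with *time-expanded networks*, which contain one copy of the network per time step and therefore have pseudo-polynomial size. Fleischer and Tardos [3] relate this discrete model to the continuous one. Minimum cost flows over time are NP-hard by a result of Klinz and Woeginger [9], and multicommodity flows over time are NP-hard by a result of Hall, Hippler, and Skutella [6].

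Fleischer and Skutella [2] obtain an FPTAS for quickest multicommodity flows *with* storage. They round transit times to a coarse grid and control the resulting congestion by averaging flow rates over time. The rounding errors add up along a route, so the method depends on optimal flows that use simple paths. The recent storage-free scheme of Chen et al. [1] for generalized flows on lossy networks rests on the same property. For several commodities without storage, [2] gives a $(2+\varepsilon)$-approximation.

The closest work to ours is that of Groß and Skutella [5], who established the FPTAS for the case without storage. We know of no other proof of their theorem. They cut routes into arc sequences of nearly equal length and round the transit time of each sequence. The resulting LP has exponentially many variables and is solved through its dual by the ellipsoid method. The separation problem is NP-hard and receives its own FPTAS, which combines a structural lemma on short cycles, parametric search, and dynamic programming.

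*Contribution of this paper.* We give a simpler proof of the main result of [5] (Theorem 4, both there and here). Instead of rounding transit times, we round flow rates: we smooth them and interpolate linearly on a coarse grid. This preserves capacities and flow value exactly, but it violates flow conservation. The key point is that the violation caused by an arc is proportional to its transit time, so it does not matter how many short arcs a route contains. The violation is small enough to be corrected along shortest paths from the source and to the sink.

The algorithm thus consists of shortest path computations and one LP of polynomial size. It needs no variables for sequences, no treatment of cycles, no duality, and no separation oracle. It also lists the flow rate of every arc explicitly, whereas [5] describes the flow by rates on arc sequences. We make no attempt to optimize the polynomial running time.

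Smoothing by moving averages is due to Fleischer and Skutella [2] and is also used in [5]. Routing a small residual imbalance along a fixed tree is a familiar last step in static flow algorithms; see, e.g., Sherman [11]. Apart from shortest path algorithms, the proof relies on two standard facts: a static flow is a sum of path and cycle flows [4], and a rational LP can be solved in time polynomial in its encoding length [7, 8] (see also [10]).

Section 2 develops the correction and the rounding for one commodity. Section 3 proves the main theorem. Section 4 adds non-negative costs and supplies and demands, for terminals that only emit or only absorb flow.

## 2 Approximate $s$-$t$-Flows over Time

In this section we relax flow conservation for a single commodity. We show that a small violation can be corrected with little additional flow, and that rounding a flow to a coarse grid causes only a small violation. Capacities enter in Section 3.

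Let $G=(V,A)$ be a directed graph with $n$ nodes and transit times $\tau_a\in\mathbb N_0$. We write $\delta_v^-$ and $\delta_v^+$ for the sets of arcs entering and leaving $v$. Let $s\ne t$ be nodes with $\delta_s^-=\delta_t^+=\emptyset$. A *$v$-$w$-sequence* $S$ is a walk from $v$ to $w$, which may repeat nodes and arcs. Its transit time $\tau_S$ counts arcs with multiplicity. The least transit time of a $v$-$w$-sequence is $d(v,w)\in\mathbb N_0\cup\{\infty\}$.

A *rate function* is a bounded measurable function $\varphi:\mathbb R\to\mathbb R_{\ge0}$ that vanishes outside a bounded interval. We put $\|\varphi\|:=\int_{\mathbb R}\varphi$ and denote the *delay* by $\tau$ by $(D_\tau\varphi)(\theta):=\varphi(\theta-\tau)$. For a vector $g=(g_a)_{a\in A}$ of rate functions, the *excess* at $v$ and the *value* are
$$
\operatorname{ex}_v(g):=\sum_{a\in\delta_v^-}D_{\tau_a}g_a-\sum_{a\in\delta_v^+}g_a,
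\qquad
|g|:=\sum_{a\in\delta_t^-}\|g_a\| .
$$
We call $g$ an *$s$-$t$-flow with time horizon $H$* if each $g_a$ vanishes outside $[0,H-\tau_a)$ and $\operatorname{ex}_v(g)\equiv0$ for all $v\ne s,t$. Thus all our flows are flows over time without intermediate storage. To *send* a rate function $\rho$ along a sequence $(a_1,\dots,a_\ell)$ means to add, for every $q$, the function $\rho$ delayed by $\tau_{a_1}+\dots+\tau_{a_{q-1}}$ to the rate of $a_q$. This changes the excess only at the two ends of the sequence.

Flow that travels from $s$ to $t$ within time $H$ can enter the arc $a=(v,w)$ only during the *window*
$$
W_a(H):=\big[\,d(s,v),\ H-\tau_a-d(w,t)\,\big),
$$
which may be empty.

**Definition 1.** *A vector $g$ of rate functions is an $\eta$-approximate $s$-$t$-flow with time horizon $H$ if each $g_a$ vanishes outside $W_a(H)$ and $|\operatorname{ex}_v(g)(\theta)|\le\eta$ for all $v\neq s,t$ and all $\theta$.*

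The windows guarantee that there is enough time to correct the excesses.

**Lemma 1.** *Let $g$ be an $\eta$-approximate $s$-$t$-flow with time horizon $H$. There is a vector $r$ of rate functions such that $g+r$ is an $s$-$t$-flow with time horizon $H$ and*
$$
r_a\le 2n\eta\quad\text{for all }a\in A,\qquad \sum_{a\in A}\|r_a\|\le n^2H\eta .
$$
*If $g$ is piecewise linear and given by rational breakpoints, then so is $r$, and $r$ can be computed in polynomial time.*

*Proof.* Let $v\ne s,t$. By the definition of the windows and the triangle inequality for $d$, every term of $\operatorname{ex}_v(g)$ vanishes outside $[d(s,v),H-d(v,t))$. If this interval is empty, there is nothing to do at $v$. Otherwise let $\rho^+$ and $\rho^-$ be the positive and negative parts of $\operatorname{ex}_v(g)$. Send $\rho^+$ along a shortest $v$-$t$-path, and send $\theta\mapsto\rho^-(\theta+d(s,v))$ along a shortest $s$-$v$-path. This cancels the excess at $v$ and changes no other excess except at $s$ and $t$. All of this flow departs at time $0$ or later and arrives before time $H$.

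Let $r$ be the total flow sent for all $v$. It uses at most $2n$ simple paths, each at rate at most $\eta$, which gives the first bound. The second holds because $\|\rho^+\|+\|\rho^-\|\le H\eta$ for each $v$ and each path has fewer than $n$ arcs.

Finally, taking positive or negative parts adds at most one breakpoint per linear piece, and $r_a$ is a sum of at most $2n$ shifted functions of this kind. $\square$

We now turn to rounding. Call an $s$-$t$-flow *decomposable* if it arises by sending finitely many rate functions along $s$-$t$-sequences. We need only two properties of such flows.

**Observation 1.** *Let $f$ be a decomposable $s$-$t$-flow with time horizon $T$. Then each $f_a$ vanishes outside $W_a(T)$, and $\sum_{a\in A}\tau_a\|f_a\|\le T|f|$.*

*Proof.* It suffices to consider one nonzero function $\rho$ sent along one sequence $S$. Then $\rho$ vanishes outside $[0,T-\tau_S)$. The parts of $S$ before and after an occurrence of $a=(v,w)$ take time at least $d(s,v)$ and $d(w,t)$, which gives the first claim. Moreover, $\sum_a\tau_a\|f_a\|=\tau_S\|\rho\|\le T\|\rho\|=T|f|$. $\square$

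For $\Delta>0$, a *grid function* is a continuous rate function that is linear between consecutive multiples of $\Delta$. Let $Ih$ denote the linear interpolation of $h$ at the multiples of $\Delta$. Interpolation does not commute with delays, but the defect is proportional to the delay.

**Lemma 2.** *If $h$ is twice continuously differentiable with $|h''|\le B$, and $\tau\geq0$, then $|D_\tau Ih-ID_\tau h|\le2\tau\Delta B$ everywhere.*

*Proof.* Fix $\theta=(p+\mu)\Delta$ with $p\in\mathbb Z$ and $0\le\mu<1$. We have to bound $|F(\tau)|$, where
$$
F(\sigma):=(Ih)(\theta-\sigma)-(1-\mu)\,h(p\Delta-\sigma)-\mu\,h\big((p+1)\Delta-\sigma\big).
$$
The function $F$ is continuous and piecewise continuously differentiable, and $F(0)=0$. By the mean value theorem, the slope of $Ih$ at $\theta-\sigma$ equals $h'(\xi)$ for some $\xi$ within distance $\Delta$ of $\theta-\sigma$. Hence, wherever $F'$ exists,
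$$
F'(\sigma)=(1-\mu)\big(h'(p\Delta-\sigma)-h'(\xi)\big)+\mu\big(h'((p+1)\Delta-\sigma)-h'(\xi)\big).
$$
All three arguments of $h'$ lie within distance $\Delta$ of $\theta-\sigma$. Thus $|F'|\le2\Delta B$, and the claim follows by integration. $\square$

To obtain a bounded second derivative, we average three times before interpolating.

**Definition 2.** *Given $T>0$ and $\varepsilon,\gamma\in(0,1]$, let*
$$
H:=(1+\varepsilon)T,\qquad \lambda:=\frac{\varepsilon T}{5},\qquad N:=\Big\lceil\frac{100}{\gamma\varepsilon^2}\Big\rceil,\qquad \Delta:=\frac{\lambda}{N}.
$$
*The moving average and the rounding of a rate function $\varphi$ are*
$$
(M\varphi)(\theta):=\frac1\lambda\int_{\theta-\lambda}^{\theta}\varphi(\xi)\,d\xi,
\qquad R\varphi:=IM^3D_\lambda\varphi .
$$

**Theorem 2.** *The map $R$ is linear and sends rate functions to grid functions. Moreover:*

1. *$\|R\varphi\|=\|\varphi\|$, and $\varphi\le u$ implies $R\varphi\le u$ for every constant $u$.*
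2. *If $f$ is a decomposable $s$-$t$-flow with time horizon $T$, then $Rf:=(Rf_a)_{a\in A}$ is a $(\gamma|f|/T)$-approximate $s$-$t$-flow with time horizon $H$.*

*Proof.* Each of $D_\lambda$, $M$, and $I$ is linear and forms averages of function values, so each preserves non-negativity and constant upper bounds. The maps $D_\lambda$ and $M$ preserve integrals. So does $IM$, because almost every point lies in exactly $N$ of the intervals $[p\Delta-\lambda,p\Delta]$, $p\in\mathbb Z$:
$$
\|IM\psi\|=\Delta\sum_{p\in\mathbb Z}(M\psi)(p\Delta)=\frac{\Delta N}{\lambda}\|\psi\|=\|\psi\| .
$$
This proves the first claim.

If $\varphi$ vanishes outside $[y,z)$, then $M^3D_\lambda\varphi$ vanishes outside $[y+\lambda,z+4\lambda]$. Since $\Delta\le\lambda$, the function $R\varphi$ vanishes outside $[y,z+5\lambda)$. As $T+5\lambda=H$, Observation 1 shows that $Rf_a$ vanishes outside $W_a(H)$.

It remains to bound the excesses. Let $\psi_a:=MD_\lambda f_a$ and $h_a:=M^2\psi_a$, so that $Rf_a=Ih_a$. The function $\psi_a$ is continuous with $0\le\psi_a\le\|f_a\|/\lambda$. Differentiating twice gives
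$$
h_a''=\frac{\psi_a-2D_\lambda\psi_a+D_{2\lambda}\psi_a}{\lambda^2},
\qquad\text{hence}\qquad |h_a''|\le\frac{2\|f_a\|}{\lambda^3}.
$$
Let $v\ne s,t$. Since $M$ commutes with delays, $h$ inherits flow conservation from $f$, that is, $\sum_{a\in\delta_v^+}h_a=\sum_{a\in\delta_v^-}D_{\tau_a}h_a$. Applying $I$ to this identity yields
$$
\operatorname{ex}_v(Rf)=\sum_{a\in\delta_v^-}\big(D_{\tau_a}Ih_a-ID_{\tau_a}h_a\big).
$$
By Lemma 2 and Observation 1,
$$
|\operatorname{ex}_v(Rf)|\le\frac{4\Delta}{\lambda^3}\sum_{a\in A}\tau_a\|f_a\|
\le\frac{4\Delta T|f|}{\lambda^3}
=\frac{100}{N\varepsilon^2}\cdot\frac{|f|}{T}\le\frac{\gamma|f|}{T}. \qquad\square
$$

## 3 The Maximum Multicommodity Flow over Time Problem

Theorem 2 allows us to search among approximate flows made of grid functions, and Lemma 1 turns the outcome into a flow.

### 3.1 Preliminaries

We are given a directed graph $G=(V,A)$ with $n$ nodes and $m$ arcs, rational capacities $u_a\ge0$, transit times $\tau_a\in\mathbb N_0$, and an integer time horizon $T\geq1$. Each commodity $i\in K=\{1,\dots,k\}$ has a source $s_i$ without incoming arcs and a sink $t_i\neq s_i$ without outgoing arcs. As in [5], the latter condition can be arranged by attaching new terminals.

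A *multicommodity flow over time without intermediate storage* consists of an $s_i$-$t_i$-flow $f^i$ for each $i\in K$, all with the same time horizon. It is *feasible* if $\sum_if^i_a(\theta)\le u_a$ for all $a$ and $\theta$, and its value is $\sum_i|f^i|$. Let $OPT$ be the maximum value of a feasible flow with time horizon $T$.

The following standard consequence of time expansion [3, 4] is used only in the analysis.

**Lemma 3.** *There is an optimal solution in which every $f^i$ is decomposable.*

*Proof.* Take an optimal solution. The time-expanded network has nodes $(v,p)$ for $p=0,\dots,T-1$. For each $a=(v,w)$ and $0\leq p<T-\tau_a$ it has an arc from $(v,p)$ to $(w,p+\tau_a)$. Assign to this arc the value $\int_p^{p+1}f^i_a$. For each $i$ this is a static flow from the copies of $s_i$ to the copies of $t_i$, and together these flows respect the capacities $u_a$.

Decompose each static flow into paths and cycles and discard the cycles. A path of weight $y$ starting at $(s_i,p)$ projects to an $s_i$-$t_i$-sequence, along which we send flow at rate $y$ during $[p,p+1)$. The result is feasible, decomposable, and of the same value. $\square$

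One may also allow flow to remain in the network at time $T$ without counting towards the value. This does not change $OPT$, since the paths that do not reach a sink in time can be discarded as well.

### 3.2 LP-Formulation

By decreasing $\varepsilon$, we may assume that $1/\varepsilon$ is an integer. We use the parameters of Definition 2 with
$$
\gamma:=\frac{\varepsilon}{2nkm}.
$$
Then $P:=H/\Delta=5N(1+1/\varepsilon)$ is an integer in $O(nkm/\varepsilon^4)$.

Corrections must not be routed through arcs of very small capacity. We therefore split each commodity according to the bottleneck arc of its routes. A *class* is a pair $j=(i,e)\in J:=K\times A$. Its graph $G_j$ consists of all nodes and of the arcs $a$ with $u_a\ge u_e$. Its terminals are $s_i$ and $t_i$, and its windows $W_a^j(H)$ are computed in $G_j$.

For every arc $a$ of $G_j$, we describe a grid function by its values at the grid points:
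$$
g^j_a(\theta):=\sum_p x_{j,a,p}\,\max\{0,\,1-|\theta/\Delta-p|\}.
$$
The variable $x_{j,a,p}$ exists only if the open interval $((p-1)\Delta,(p+1)\Delta)$ is contained in $W^j_a(H)$. Missing variables, and rates on arcs outside $G_j$, are read as zero. For $x\geq0$ we obtain exactly the grid functions that vanish outside $W^j_a(H)$. The excess $\operatorname{ex}_v(g^j)$ is continuous and piecewise linear, and all its breakpoints lie in
$$
\Theta_v:=\big\{p\Delta+\sigma \;\big|\; p\in\{0,\dots,P\},\ \sigma\in\{0\}\cup\{\tau_a\mid a\in\delta_v^-\}\big\}.
$$
Its value at any fixed time is a linear form in $x$, and so is $|g^j|=\Delta\sum_{a\in\delta^-_{t_i}}\sum_px_{j,a,p}$. We call the following program the *interpolation LP*:
$$
\begin{aligned}
\max\quad&\sum_{j\in J}|g^j|,\\
\text{s.t.}\quad&\sum_{j\in J}x_{j,a,p}\le u_a&&\text{for all }a\in A,\ p\in\{0,\dots,P\},\\
&-\gamma u_e\le\operatorname{ex}_v(g^j)(\theta)\le\gamma u_e&&\text{for all }j=(i,e)\in J,\ v\ne s_i,t_i,\ \theta\in\Theta_v,\\
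&x\ge0 .
\end{aligned}
$$
A bound that holds at all breakpoints holds at all times. The constraints therefore say precisely that $\sum_jg^j_a\le u_a$ everywhere and that each $g^j$ is a $\gamma u_e$-approximate $s_i$-$t_i$-flow in $G_j$ with time horizon $H$.

### 3.3 Bounding the Error of the Interpolation LP

We first show that passing to the LP loses no flow value.

**Lemma 4.** *The optimal value of the interpolation LP is at least $OPT$.*

*Proof.* Take the solution from Lemma 3. Assign each sequence of commodity $i$ to the class $(i,e)$, where $e$ is an arc of least capacity in the sequence. The sequences in class $j=(i,e)$ form a decomposable flow $f^j$ in $G_j$. All of them contain $e$, so
$$
|f^j|\le\|f^j_e\|\le Tu_e .
$$
By Theorem 2, applied in $G_j$, the vector $g^j:=Rf^j$ consists of grid functions and is a $\gamma u_e$-approximate flow with time horizon $H$. The same theorem gives $\sum_jg^j_a=R\big(\sum_jf^j_a\big)\le u_a$ and $\sum_j|g^j|=\sum_j|f^j|=OPT$. $\square$

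In the other direction we lose a factor $1+\varepsilon$.

**Lemma 5.** *From a rational solution to the interpolation LP of value $z$, one can compute in polynomial time a feasible multicommodity flow over time without intermediate storage that has time horizon $H$, value at least $z/(1+\varepsilon)$, and piecewise linear rates.*

*Proof.* For each class $j=(i,e)$, apply Lemma 1 to $g^j$ in $G_j$ and call the correction $r^j$. It uses only arcs $a$ with $u_a\ge u_e$, so
$$
r^j_a\le2n\gamma u_e\le\frac{\varepsilon u_a}{km}.
$$
There are $km$ classes, hence $\sum_j(g^j_a+r^j_a)\le(1+\varepsilon)u_a$. The flows
$$
f^i:=\frac1{1+\varepsilon}\sum_{e\in A}\big(g^{(i,e)}+r^{(i,e)}\big),\qquad i\in K,
$$
are therefore jointly feasible with time horizon $H$. Since the corrections are non-negative, their total value is at least $z/(1+\varepsilon)$. $\square$

### 3.4 Solving the Interpolation LP

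Unlike the LP in [5], the interpolation LP can be written down in full.

**Observation 3.** *The interpolation LP has $O(km^2P)$ variables and $O(km(n+m)P)$ constraints. Its coefficients are rationals of polynomial encoding length that can be computed in polynomial time. It is feasible, since $x=0$ is a solution, and it is bounded by the capacity constraints.*

We can thus find an optimal solution in time polynomial in the input size and $\varepsilon^{-1}$. Together with Lemmas 4 and 5, this proves the main theorem.

**Theorem 4.** *Given an instance of the maximum multicommodity flow over time problem without intermediate storage and $\varepsilon>0$, one can compute, in time polynomial in the input size and $\varepsilon^{-1}$, a feasible flow without intermediate storage that has value at least $OPT/(1+\varepsilon)$ and time horizon at most $(1+\varepsilon)T$. Its rate for each arc and commodity is piecewise linear with polynomially many breakpoints.*

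The following example, which is not needed for the proof, explains why we use linear interpolation rather than the step functions of a condensed time-expanded network.

*Example 1.* Let $(s,v)$ and $(v,t)$ have transit time $0$, and let $v$ carry a loop with transit time $1$. One unit of flow leaves $s$ during $[0,1)$, passes the loop $T-1$ times, and moves on to $t$. Let $T$ be large compared to $P$. After smoothing, the rate on the loop rises from $0$ to $1$, while the rates on the other two arcs are at most $1/\lambda$. A step function with $P$ steps that follows this rise has a jump of at least $1/P$. The jump causes an imbalance of at least $1/P-1/\lambda$ at $v$, far above the bound $\gamma/T$ of Theorem 2.

## 4 Extensions

The same LP, with finer classes, handles costs together with supplies and demands.

**Definition 3.** *In the minimum cost multicommodity flow over time problem without intermediate storage, we are given rational costs $c_a\ge0$ and, instead of source-sink pairs, rational balances $b_{i,v}$ with $\sum_vb_{i,v}=0$ for each $i\in K$. Within time horizon $T$, a node with $b_{i,v}>0$ emits $b_{i,v}$ units of commodity $i$, and a node with $b_{i,v}<0$ absorbs $|b_{i,v}|$ units, at times of our choice. All other flow reaching a node leaves it at once. The task is to find such a flow that obeys the capacities and minimizes $\sum_i c(f^i)$, where $c(g):=\sum_ac_a\|g_a\|$.*

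This is the model of the LP formulation in [5, Section 4]. Read literally, Definition 5 of [5] would also let a terminal take flow in and release it later. We do not treat that variant.

**Theorem 5.** *Given a feasible instance of the problem in Definition 3 with minimum cost $OPT$, and $\varepsilon>0$, one can compute in time polynomial in the input size and $\varepsilon^{-1}$ a feasible flow without intermediate storage that has cost at most $OPT$ and time horizon at most $(1+\varepsilon)T$, and that fulfills exactly a $1/(1+\varepsilon)$ fraction of every supply and demand.*

*Proof.* We may again assume that $1/\varepsilon$ is an integer, since the final flow can be scaled down to the required fraction. For each $b_{i,v}>0$ attach a new source with an arc to $v$, and for each $b_{i,v}<0$ attach a new sink with an arc from $v$. Each new arc has transit time $0$, cost $0$, and capacity $|b_{i,v}|$. These capacities are no restriction once rates are averaged over unit intervals. From now on, $n$ and $A$ refer to the enlarged graph. As costs are non-negative, the proof of Lemma 3 yields an optimal solution that is sent along finitely many source-sink sequences.

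A class is now a tuple $j=(s,t,e,e')$, where $s$ is a source and $t$ a sink of the same commodity, and $e,e'\in A$. Its graph $G_j$ has the arcs $a$ with $u_a\ge u_e$ and $c_a\le c_{e'}$. Let $J$ be the set of classes, put $\gamma:=\varepsilon/(2n^2|J|)$, and define $g^j$ as in Section 3.2. We minimize $\sum_jc(g^j)$ subject to $x\geq 0$, the capacity constraints, and the following linear constraints:

- for each class $j=(s,t,e,e')$, all $v\neq s,t$, and all $\theta\in\Theta_v$,
$$
|\operatorname{ex}_v(g^j)(\theta)|\le\frac{\gamma|g^j|}{T},\qquad |g^j|\le Tu_e,\qquad c(g^j)\ge c_{e'}|g^j| ;
$$
- for each terminal, the values $|g^j|$ of the classes with this terminal add up to its supply or demand.

This LP has polynomial size.

Assign each sequence of the optimal solution to the class given by its two ends, an arc $e$ of least capacity in it, and an arc $e'$ of greatest cost in it. The resulting flows $f^j$ satisfy $|f^j|\le Tu_e$ and $c(f^j)\ge c_{e'}|f^j|$. Rounding preserves values and costs, so by Theorem 2 the vectors $Rf^j$ form an LP solution of cost $OPT$.

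Now take an optimal LP solution, discard the classes with $|g^j|=0$, and apply Lemma 1 to the others with $\eta=\gamma|g^j|/T\le\gamma u_e$. Using $H\le2T$, the corrections satisfy
$$
r^j_a\le2n\gamma u_e\le\frac{\varepsilon u_a}{|J|}\quad\text{for all arcs $a$ of }G_j,
\qquad
c(r^j)\le c_{e'}\,n^2H\,\frac{\gamma|g^j|}{T}\le\varepsilon\,c(g^j).
$$
Multiply the flow $g^j+r^j$ by
$$
\frac{|g^j|}{(1+\varepsilon)\,|g^j+r^j|}\le\frac1{1+\varepsilon},
$$
and add up the classes of each commodity. The result obeys the capacities and costs at most $\sum_jc(g^j)\le OPT$. Class $j$ now sends exactly $|g^j|/(1+\varepsilon)$ units from its source to its sink, so every terminal is served in the required proportion. $\square$

*Conclusion.* In our scheme, rounding costs time but no flow value, and the correction costs flow value but no time. We leave open whether the second loss can be avoided, that is, whether a flow without intermediate storage of value at least $OPT$ and time horizon $(1+\varepsilon)T$ can be computed in time polynomial in the input size and $\varepsilon^{-1}$.
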